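# Productivity in Logic Programming Is Decidable for Derivations of Bounded Tree-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair infinite SLD-derivation is productive if it builds an infinite term in the limit. The loop check of Komendantskaya and Li gives a sufficient condition for productivity, limited to regular answers of universal, observationally productive programs. We measure a derivation by the tree-width of the graph that unification builds along it. For every definite program, goal and bound $k$, it is decidable whether some derivation of width at most $k$ is productive. More generally, any monadic second-order property of the answer can be required. When a derivation exists, we compute a recursion scheme for one such answer, which may be irregular. The key step is that, at bounded width, being a most general unifier is a regular property.

Two results mark the limits of the theorem. Over a minor-closed class of graphs, productivity is decidable if the class has bounded tree-width, and is $\Sigma^1_1$-complete otherwise. Without the occurs check, it is undecidable already at width 2.

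## 1 Motivation

A logic program can define an infinite object by running for ever. Van Emden and Nait Abdallah (1985) and Lloyd (1987) made this precise. An infinite term is *computable at infinity* if it is the limit of the instances of a goal along a fair SLD-derivation. Such a derivation is called *productive*.

**Example 1.1 (Productive and idle loops).**

```
0. zeros([0|X]) ← zeros(X)
1. idle([0|X])  ← idle([0|X])
```

In the greatest complete Herbrand model, both predicates hold of the stream of zeros. The goal `zeros(Y)` computes this stream, while `idle(Y)` never gets beyond `[0|X]`.

Coinductive logic programming, or CoLP (Gupta et al. 2007), accepts both goals. Komendantskaya and Li (2017) separate them by a restricted loop check and two conditions on programs. A program must be *universal*: every body variable occurs in the head. It must also be *observationally productive*: resolution by matching alone always terminates. Their method finds only regular terms, which have finitely many distinct subterms. When it finds nothing, no conclusion follows.

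**Example 1.2 (An irregular stream).**

```
0. from(X,[X|Y]) ← from(s(X),Y)
```

The goal `from(0,L)` computes `[0,s(0),s(s(0)),…]`. No two of its subgoals unify, so no loop is detected.

Later proof systems handle such terms (Basold et al. 2019; Komendantskaya et al. 2020). They prove membership in the greatest model, from coinduction hypotheses that are supplied or found heuristically. They do not decide what resolution computes.

A decision procedure needs some restriction, since termination is undecidable even for one binary clause (Devienne et al. 1993). This paper gives a restriction that makes productivity decidable, and shows that no weaker minor-closed restriction does so.

## 2 The Results by Means of an Example

We feed the server of Komendantskaya and Li with the stream of Example 1.2, and allow it to wait.

```
0. serve(R) ← from(0,L), resource(R,L)
1. from(X,[X|Y]) ← from(s(X),Y)
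2. resource([get(X)|R],[X|L]) ← resource(R,L)
3. resource(R,L) ← resource(R,L)
```

This program is outside their method for three reasons. Clause 0 is not universal, clause 3 is not observationally productive, and the intended answer is irregular. Nevertheless, a fair derivation for `serve(R)` is productive exactly when it uses clause 2 infinitely often. Its answer then has a finite description:

$$\mathtt{serve}(F(0)),\qquad F(y)\to[\mathtt{get}(y)\mid F(\mathtt s(y))].$$

Draw a vertex for each resolution step and for each term cell that unification creates. Join each step to its parent step and to the cells it mentions. The result resembles a ladder. To sweep along it, we need to hold only ten vertices at a time: two producer steps, two consumer steps, two numbers, two tails of `L` and two tails of `R`. The other vertices fit in small side bags. So the graph has tree-width at most 9, although the goals grow without bound.

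*The question we study is whether a bound on this tree-width suffices to decide productivity, with no condition on the program.* We prove the following.

1. *For any program and any $k$, productivity at width at most $k$ is decidable.* So is every monadic second-order (MSO) property of answers, and a witness can be computed (Theorem 5.1).
2. *For a recognisable class of programs, the width bound can be found automatically.* For these programs, which include the server, productivity is decided over all derivations (Theorem 5.2).
3. *Bounded tree-width is the exact limit among minor-closed restrictions* (Theorem 6.1), *and the occurs check is necessary* (Theorem 6.2).

MSO is known to be decidable on graphs of bounded tree-width. The difficulty is to express that a graph was built by *most general* unifiers. A more specific unifier can contain an infinite term that resolution never computes, as for `idle`. Theorem 6.2 shows that bounded width alone does not overcome this difficulty.

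Section 3 gives the definitions. Section 4 proves that most general unifiers are regular at bounded width. Section 5 derives the decision procedures, and Section 6 their limits. Longer proofs are in Appendix A.

## 3 Background: Skeletons, Derivation Graphs and Width

Throughout, $P$ is a finite set of definite clauses and $t$ is an atom. Predicate and function symbols are distinct and have fixed arities. The *length* of an expression counts its occurrences of symbols and variables. We let $m\ge2$ bound the lengths of $t$ and of all clauses. Unification includes the occurs check, except in Theorem 6.2.

An infinite SLD-derivation is *fair* if every atom is eventually selected. An infinite term is *computable at infinity from $t$* if, for some fair derivation with most general unifiers (mgus) $\theta_1,\theta_2,\dots$, the terms $\theta_n\cdots\theta_1(t)$ eventually agree with it to each finite depth.

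**Definition 3.1 (Skeleton).** A *skeleton* is a finite or infinite tree whose vertices are called *steps*. The root is labelled $\leftarrow t$, and the other steps are labelled by clauses of $P$. Each child is attached to a body atom of its parent that has the same predicate as the child's head. A body atom has at most one child, and is *open* if it has none. A skeleton without open atoms is *complete*.

A clause has one *node* for each variable and one for each occurrence of a symbol. A *point* of a skeleton is a step together with a node of its clause. A point is *rigid* if its node is a symbol occurrence. A rigid point $o$ has arguments $o.1,\dots,o.n$, which are points of the same step. A *link* pairs a body atom with the head of its child.

**Definition 3.2 (Solution).** An equivalence $E$ on points is *closed* if it contains all links, and contains $(o.i,o'.i)$ whenever it relates rigid points $o,o'$ with the same symbol. Its classes are called *cells*. There is an *arc* from the cell of $o$ to the cell of $o.i$.

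A closed equivalence is a *solution* if it is *clash-free* (no cell has two different symbols) and its arcs form no cycle.

Write $\sim$ for the least closed equivalence. If a skeleton $S$ has any solution, then $\sim$ is a solution, and we call $S$ *unifiable*.

**Definition 3.3 (Graph, width, answer).** The structure $G(S,E)$ consists of the steps and the cells. It has a unary predicate for each clause label, and the binary relations "$v'$ is the $i$-th child of $v$" and "the $j$-th node of $v$ lies in cell $c$". We also view it as an undirected graph.

The *derivation graph* is $G(S)=G(S,\sim)$. The *width* of $S$ is the tree-width of $G(S)$, possibly infinite. The *answer* $\mathrm{ans}(S)$ is obtained by unfolding the arcs of $\sim$ from the cell of $t$. Cells without a symbol are read as distinct variables.

Recall that a *tree decomposition* assigns a *bag* $B(x)$ of vertices to each node $x$ of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a non-empty subtree. Tree-width at most $k$ means that bags of size $k+1$ suffice.

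**Lemma 3.1 (Derivations and skeletons).** The skeletons of infinite fair SLD-derivations for $t$ are exactly the infinite, complete, unifiable skeletons. Up to renaming, the terms computable at infinity from $t$ are exactly the infinite answers of these skeletons.

The proof is in Appendix A.1. We speak of the width and answer of a derivation, meaning those of its skeleton. Neither depends on the order in which atoms are selected. An infinite fair derivation is *productive* if its answer is infinite. It is *ground productive* if the answer is also ground, as Lloyd requires.

A *$k$-code* is a labelling of the infinite binary tree that presents a tree decomposition. The label at $x$ gives:

- the occupied *slots* among $0,\dots,k$;
- the structure induced on these slots;
- the slots that are *inherited*, that is, hold the same element as at the parent of $x$.

Labels must agree with the parent's label on inherited slots, and nothing is inherited at the root. We use three known facts.

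**(F1)** A countable structure has tree-width at most $k$ iff it has a $k$-code. MSO formulae about structures translate effectively into MSO formulae about their $k$-codes (Courcelle 1989; Seese 1991).

**(F2)** By Rabin's theorem, MSO sentences about labelled binary trees translate effectively into parity automata, and their satisfiability is decidable. From a satisfiable sentence one can compute a model with finitely many distinct subtrees (see Thomas 1997).

**(F3)** From an MSO sentence $\varphi$ one can compute an MSO sentence that holds of a rooted labelled graph iff $\varphi$ holds of its unfolding (Courcelle and Walukiewicz 1998).

## 4 Regularity of Most General Unifiers at Bounded Width

Being a solution is easy to express in MSO. Being the least solution is a condition on binary relations, over which MSO cannot quantify. It is not enough to ask that each identification follow from another.

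**Example 4.1 (Infinite regress).** Take the clause `p(X,Y) ← p(f(X),f(Y))` and the goal `p(0,Y)`. Identifying the two arguments of every atom gives a solution. Each identification follows from the next by cancelling `f`. None belongs to $\sim$, and `Y` is never bound.

The next lemma lets us compare a proposed solution with the least one on a single tree.

**Lemma 4.1 (Locality Lemma).** Let $E$ be a solution of $S$, and let $B$ be a tree decomposition of $G(S,E)$ with bags of size at most $k+1$. Then $G(S)$ has a tree decomposition $B'$ on the same tree, with bags of size at most
$$K=(k+1)\,m^{k+2},$$
such that $B'(x)$ and $B(x)$ contain the same steps for every $x$.

*Proof sketch.* Unification carries information across a bag only by descending from a cell that already touches or crosses it. By acyclicity, such a descent has length at most $k$. Appendix A.2 gives the full proof. ∎

Call two codes *aligned* if at every tree node their labels agree on the slots that hold steps. Aligned codes of structures $G(S,E)$ and $G(S',E')$ identify $S$ with $S'$.

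**Theorem 4.1 (Regularity of most general unifiers).** From $P$, $t$ and $k$ one can compute an MSO sentence that defines the $k$-codes of the graphs $G(S)$, where $S$ ranges over the unifiable skeletons.

*Proof.* There is an MSO sentence $\mathrm{Sol}$ saying that a structure is $G(S,E)$ for some skeleton $S$ and solution $E$. It says that:

- the steps form a correctly labelled rooted tree;
- every point lies in exactly one cell, and every cell contains a point;
- the resulting equivalence is closed, clash-free and acyclic.

These conditions need only first-order logic and reachability. By (F1), we can read $\mathrm{Sol}$ as a sentence about codes. Now require of a $k$-code $\lambda$ that it satisfy $\mathrm{Sol}$ and the following condition.

> (∗) For every $(k+K)$-code $\lambda'$ that is aligned with $\lambda$ and satisfies $\mathrm{Sol}$, any two points that share a cell in $\lambda$ also share a cell in $\lambda'$.

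Here $\lambda'$ labels the same tree as $\lambda$ and has a finite alphabet. Quantifying over it is therefore monadic, so (∗) is an MSO condition.

Let $\lambda$ code $G(S,E)$ for a solution $E$. If $E$ is $\sim$, then (∗) holds because $\sim$ is least. Conversely, Lemma 4.1 gives an aligned $(k+K)$-code of $G(S)$: keep the steps in their slots, and assign the $K$ new slots to cells from the root downwards. Applied to this code, (∗) gives $E\subseteq{\sim}$. Hence $E$ is $\sim$. ∎

With (F1) and (F2), we obtain:

**Corollary 4.1.** Given $P$, $t$, $k$ and an MSO sentence $\psi$, it is decidable whether $G(S)\models\psi$ for some unifiable skeleton $S$ of width at most $k$.

## 5 Deciding Productivity

A first-order *recursion scheme* consists of a start term and finitely many rules $F(y_0,\dots,y_n)\to u$, one for each auxiliary symbol $F$. It generates a tree by rewriting, as in Section 2. Such trees are called *algebraic*. In the next theorem, sentences and schemes read every variable of an answer as one constant $\diamond$.

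**Theorem 5.1 (Decidability at bounded width).**

1. Given $P$, $t$, $k$ and an MSO sentence $\varphi$ about terms, it is decidable whether $t$ has an infinite fair derivation of width at most $k$ whose answer satisfies $\varphi$.
2. If it has, one can compute a recursion scheme for the answer of one such derivation.
3. For fixed $k$ and $m$, the existence of a productive, or ground productive, derivation of width at most $k$ is decidable in time polynomial in the size of $P$.

*Proof sketch.* Part 1 combines Corollary 4.1 with (F3). For part 2, the subtrees of a regular code supply the symbols of the scheme. Part 3 separates the names of symbols from the shapes of clauses. Appendix A.3 gives the full proof. ∎

The sentence $\varphi$ can say that the answer is a given ground regular term, such as one returned by CoLP. It can say that a chosen argument becomes ground, which is the idea behind local productivity (Fu and Komendantskaya 2017). Negating $\varphi$ decides whether *all* infinite fair derivations of width at most $k$ satisfy it. Trying $k=1,2,\dots$ gives a semi-decision procedure that is sound for all programs and complete for derivations of finite width.

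Two familiar kinds of computation have finite width. Call $(P,t)$ *directional* if the argument positions of each predicate can be divided into inputs and outputs with the following property. In each clause, including $\leftarrow t$, the inputs of the head and the outputs of the body atoms are pairwise distinct variables. Example 1.2 is directional.

**Proposition 5.1 (Sources of finite width).**

1. If every goal of a derivation has length at most $b$, its width is at most $2b+m$.
2. If $(P,t)$ is directional, every derivation has width at most $m+1$.

The proof is in Appendix A.4. More generally, a width bound can often be certified. An *extension* of a finite unifiable skeleton $S$ adds one step at an open atom, and need not be unifiable. Its *cost* is the number of cells of $S$ that the new least closed equivalence merges with another cell of $S$.

**Definition 5.1 (Bounded program).** The pair $(P,t)$ is *$k$-bounded* if every finite unifiable skeleton has width at most $k$ and all its extensions have cost at most $k$.

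The server is 9-bounded. Its only non-zero cost is 2, incurred when the producer fills a list position that the consumer has already visited.

**Theorem 5.2 (Recognising bounded programs).** Given $P$, $t$ and $k$, it is decidable whether $(P,t)$ is $k$-bounded. If it is, all its derivations have width at most $k$. Hence a single algorithm decides the question of Theorem 5.1(1), with no restriction on width, for every pair that is $k$-bounded for some $k$.

*Proof sketch.* An extension of small cost increases the width only slightly. So a smallest violation has bounded width, and Corollary 4.1 detects it. Appendix A.5 gives the full proof. ∎

## 6 Necessity of Bounded Width and of the Occurs Check

Let $\mathcal C$ be a class of finite graphs. A derivation is *in $\mathcal C$* if all finite subgraphs of its graph belong to $\mathcal C$.

**Theorem 6.1 (Dichotomy).** Fix a minor-closed class $\mathcal C$. Consider the two problems of whether a given $(P,t)$ has a productive derivation in $\mathcal C$, and whether it has a ground productive one.

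1. If $\mathcal C$ has bounded tree-width, both problems are decidable.
2. Otherwise both are $\Sigma^1_1$-complete. The second remains so for universal, observationally productive programs.

*Proof sketch.* In the first case, being in $\mathcal C$ is an MSO condition that bounds the width. In the second, $\mathcal C$ contains all planar graphs, and counter machines can be simulated by planar derivations. Appendix A.6 gives the full proof. ∎

CoLP unifies without the occurs check. In our terms, it requires $\sim$ to be clash-free but allows cycles. Graphs, width and answers are then defined as before.

**Theorem 6.2 (Undecidability without the occurs check).** Without the occurs check, it is undecidable whether $(P,t)$ has an infinite fair derivation of width at most 2 with an infinite answer.

*Proof sketch.* A cycle lets one identification collapse all terms into a single cell. We make this happen exactly when the derivation has guessed a solution to an instance of Post's correspondence problem. Appendix A.7 gives the full proof. ∎

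## 7 Conclusions, Discussion, Related and Future Work

**Conclusions.** At bounded tree-width, computations at infinity admit a sound and complete decision procedure. It needs neither universality nor observational productivity, and its answers need not be regular. No minor-closed class of unbounded tree-width admits such a procedure.

**Discussion.** The constants hidden in Theorem 5.1(3) are very large, and we have not implemented the procedure.

Some productive derivations have infinite width. The Fibonacci program with unary addition in Komendantskaya and Li (2017) is an example. It has just one complete unifiable skeleton, so finite width would make its answer algebraic. But the branch language of that answer is not context-free, whereas that of an algebraic tree is (Courcelle 1983). Loop checks also close atoms separately, without regard to width, so we do not claim to subsume every refutation they accept.

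**Related work.** Skeletons, and the connection between directional programs and attribute grammars, come from Deransart and Małuszyński (1993). The link between tree-width and decidability of MSO is due to Courcelle (1989) and Seese (1991), and Theorem 6.1 follows the pattern of Seese's theorem. Our extraction of schemes adapts the known relation between equational graphs and algebraic trees (Courcelle 1995).

The idea of bounding the tree-width of runs is taken from Madhusudan and Parlato (2011), who apply it to automata with stacks and queues. Iosif et al. (2013) use tree-width for recursively defined heaps. Mathur et al. (2019) compute congruence closure with automata for a recognisable class of imperative programs, in a result analogous to Theorem 5.2. The new ingredient here is the Locality Lemma, which makes this method work for unrestricted first-order unification.

**Future work.** The exact complexity as a function of $k$ is open. It would also be useful to turn the automata into a proof calculus, and to treat terminating predicates such as addition as single steps.

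## Appendix A Full Proofs

### A.1 Proof of Lemma 3.1

List the steps of an infinite skeleton $S$ as $v_0,v_1,\dots$, with parents first. Let $S_n$ consist of $v_0,\dots,v_n$, and let $\sim^n$ be its least closed equivalence. We use two standard facts.

- The links of $S_n$, read as equations with variables renamed apart, are unifiable iff $\sim^n$ is a solution. Unfolding the cells then gives an mgu (Paterson and Wegman 1978).
- Equations can be solved one at a time iff they are jointly unifiable. The successive mgus then compose to an mgu (Apt 1997).

So the list describes an SLD-derivation iff every $S_n$ is unifiable. In that case $\theta_n\cdots\theta_1(t)$ is a variant of $\mathrm{ans}(S_n)$.

The increasing union of the relations $\sim^n$ is closed, so it equals $\sim$. A clash or a cycle involves finitely many pairs. Thus $S$ is unifiable iff every $S_n$ is. Fairness says exactly that $S$ is complete, and every infinite skeleton can be listed breadth-first. This proves the first claim.

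Fix a depth $d$. The symbols of $\mathrm{ans}(S)$ down to depth $d$, and the equalities between its variables there, are witnessed by finitely many pairs of $\sim$. For all large $n$, therefore, $\mathrm{ans}(S_n)$ agrees with $\mathrm{ans}(S)$ to depth $d$, up to renaming. So any limit is a variant of $\mathrm{ans}(S)$.

Finally, order the variables by their introduction, and let each mgu name a cell without a symbol by its least variable. Then the names stabilise too, and the limit exists. ∎

### A.2 Proof of the Locality Lemma 4.1

In this proof, "cell" means a cell of $\sim$, and $\hat c$ is the $E$-class containing the cell $c$. Let $T$ be the tree of the decomposition. Let $T_c$ be the least subtree containing every $x$ such that $B(x)$ has a step adjacent to $c$. Put
$$B'(x)=\{\text{steps in }B(x)\}\cup\{c : x\in T_c\}.$$
This is a tree decomposition of $G(S)$. It remains to bound its bags.

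Fix $x$. A step outside $B(x)$ has all its bags in one component of $T-x$. Call this component the *side* of the step and of its points. Call a cell *near* if it is adjacent to a step in $B(x)$, and *split* if it has points on two different sides. Every cell in $B'(x)$ is near or split, since otherwise $T_c$ would lie within one side.

*(1) If $c$ is split, then $\hat c\in B(x)$.* Indeed, $\hat c$ is adjacent to steps on two sides, and the bags containing $\hat c$ form a subtree.

*(2) Every split cell is reached from a near cell by a path of arcs $c_0\to c_1\to\dots\to c_\ell$, with $\ell\ge0$, in which $c_1,\dots,c_\ell$ are split.*

Let $\sim_0$ be the equivalence generated by the links. Let $\sim_{n+1}$ be generated by the links and the pairs $(o.i,o'.i)$, where $o\sim_n o'$ are rigid with the same symbol. These equivalences increase, and their union is $\sim$. The *rank* of a split cell is the least $n$ such that it contains two $\sim_n$-related points on different sides. We argue by induction on rank.

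Let $c$ be split of rank $n$. If $c$ is near, take $\ell=0$. Otherwise every point of $c$ has a side. The two points witnessing the rank are joined inside $c$ by a chain of generators of $\sim_n$. Some generator in this chain joins different sides.

That generator is not a link. The two steps of a link share a bag, so they have the same side when neither is in $B(x)$. Hence $n>0$, and the generator is $(o.i,o'.i)$ with $o\sim_{n-1}o'$. A rigid point has the same step as its arguments, so $o$ and $o'$ are on different sides. Their cell is split, has rank less than $n$, and has an arc to $c$. This proves (2).

By (1), the classes $\hat c_1,\dots,\hat c_\ell$ all lie in $B(x)$. They form a path of arcs for $E$, so they are distinct because $E$ is acyclic. The bag $B(x)$ also contains a step, since $c_0$ is near. Thus $\ell\le k$.

There are at most $(k+1)m$ near cells. Each cell has at most $m$ outgoing arcs, because $\sim$ is closed and clash-free. Therefore
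$$|B'(x)|\le (k+1)+(k+1)\,m\,(1+m+\dots+m^k)\le (k+1)\,m^{k+2}.\qquad∎$$

### A.3 Proof of Theorem 5.1

*Part 1.* Completeness of a skeleton is first-order. By König's lemma, a skeleton is infinite iff it has a non-empty set of steps in which every step has a child in the set. The cells, with their symbols and numbered arcs, are definable in $G(S)$. By (F3), "$\mathrm{ans}(S)\models\varphi$" is thus an MSO property of $G(S)$. Apply Corollary 4.1 and Lemma 3.1.

*Part 2.* Call a code *full* if every bag that holds a step also holds all its cells. Adding these cells to the bags of a tree decomposition gives another tree decomposition. So every $k$-code of $G(S)$ is aligned with a full $h$-code of $G(S)$, where $h=k+(k+1)(m+1)$.

Consider the full $h$-codes of derivation graphs that are aligned with some $k$-code accepted in part 1. This set is non-empty, and it is MSO-definable by Theorem 4.1. By (F2), compute a member with finitely many distinct subtrees.

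Call $(x,s)$ *defined* if slot $s$ at $x$ holds a cell $c$, and some bag at or below $x$ holds a step with a rigid point in $c$. By fullness, that bag holds $c$ too. Being defined is decidable and depends only on $s$ and the subtree at $x$.

Introduce a symbol $F_{x,s}$ for each defined pair, using the same symbol for equal subtrees. With $\bar y=(y_0,\dots,y_h)$, put
$$U_{x,s}=\begin{cases}y_s&\text{if $s$ is inherited at $x$,}\\ F_{x,s}(\bar y)&\text{if $s$ is not inherited and $(x,s)$ is defined,}\\ \diamond&\text{otherwise.}\end{cases}$$

For each symbol $F_{x,s}$, choose a nearest bag witnessing that $(x,s)$ is defined. If that bag is $x$ itself, let the rigid point have symbol $f$ and arguments in slots $s_1,\dots,s_n$. Take the rule
$$F_{x,s}(\bar y)\to f(U_{x,s_1},\dots,U_{x,s_n}).$$
Otherwise let $z$ be the child of $x$ towards the witness, and take
$$F_{x,s}(\bar y)\to F_{z,s}(U_{x,0},\dots,U_{x,h}).$$

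To verify the scheme, define closed terms $e_{x,s}$ from the root downwards. Obtain $e_{x,s}$ from $U_{x,s}$ by replacing each $y_i$ with $e_{p,i}$, where $p$ is the parent of $x$. At the root, replace $y_i$ with $\diamond$. Inherited slots keep their terms, so every cell $c$ receives a single term $e_c$.

Let $(x,s)$ be the topmost place of $c$. All bags holding $c$ lie at or below $x$, so $(x,s)$ is defined iff $c$ has a symbol.

- If $c$ has no symbol, then $e_c=\diamond$.
- If $c$ has symbol $f$ and arguments $c_1,\dots,c_n$, then $e_c$ rewrites to $f(e_{c_1},\dots,e_{c_n})$. This takes finitely many steps, since each rule of the second kind reduces the distance to a nearest witness.

Thus $e_c$ generates the unfolding of $c$. Search for a bag holding the cell of $t$, and take that cell's term as the start term.

*Part 3.* *Erase* an expression by replacing each $n$-ary function symbol with $f_n$ and each $n$-ary predicate with $p_n$. For fixed $m$ there are finitely many erased programs and goals, up to renaming. So the $k$-codes of their productive, or ground productive, derivations are accepted by parity automata of constant size.

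Let $\sim^\circ$ be the least closed equivalence of the erasure of $S$. Always ${\sim}\subseteq{\sim^\circ}$. If $\sim$ is clash-free, it is also closed for the erasure, so the two are equal. Hence $S$ is unifiable iff its erasure is unifiable and $\sim^\circ$ is clash-free for the original symbols. In that case the two skeletons have the same underlying graph, and their answers are infinite or ground together.

Extend the automaton to guess an original clause for each step slot and an original symbol for each cell slot. Inherited slots keep their guesses. The automaton checks that each guessed clause has the right erasure, and that each rigid point has the symbol guessed for its cell. The latter check also matches predicates along links.

The extended automaton has polynomial size and a constant number of priorities. Its emptiness is therefore decidable in polynomial time. ∎

### A.4 Proof of Proposition 5.1

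*Part 1.* Use the notation of A.1. Call a cell of $S_n$ *live* if it is reachable by arcs from an open atom. The current goal is the unfolding of the open atoms, so there are at most $b$ live cells.

Let $W_n$ consist of the points of $v_n$ and the points in live cells of $S_{n-1}$. It contains the new link and is closed under taking arguments. So step $n$ changes no cell outside $W_n$, and all live cells of $S_n$ lie within $W_n$. Consequently, a cell that is not live never changes again and meets no later set $W_n$.

Let bag $n$ contain $v_n$, the steps with an open atom in $S_{n-1}$, and the cells of $S$ that meet $W_n$. Every edge lies in a bag. Each step occupies an interval of bags, and by the previous paragraph so does each cell. A bag has at most $1+b+(b+m)$ elements.

*Part 2.* Each link pairs the arguments of two atoms. Direct each such pair away from the head's argument at an input, and away from the body atom's argument at an output. By directionality, every point has at most one outgoing pair, and rigid points have none.

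A connected directed graph with out-degrees at most 1 has at most one vertex of out-degree 0. So each component contains at most one rigid point. The links and these pairs therefore already generate a closed equivalence, which must be $\sim$.

Every generator joins adjacent steps, so the steps adjacent to a cell form a subtree of $S$. Use $S$ as the decomposition tree, putting $v$, its parent and its cells in the bag at $v$. Each bag has at most $m+2$ elements. ∎

### A.5 Proof of Theorem 5.2

An extension has cost at most $k$ iff *some* closed equivalence for it merges at most $k$ old cells with other old cells. Such an equivalence is specified by a partition of the new points and at most $k+m$ old cells, with the other old cells unchanged. There are finitely many patterns, and closedness is first-order. Hence "all extensions have cost at most $k$" is a first-order property of $G(S)$.

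Let $S'$ be an extension of $S$ of cost at most $k$. Delete from $G(S')$ the new step, its cells, and the cells formed by merging old cells. What remains is a subgraph of $G(S)$. So the width grows by at most $k+m+1$.

We claim that $(P,t)$ fails to be $k$-bounded iff one of the following holds:

- (a) some finite unifiable skeleton of width at most $k$ has an extension of cost greater than $k$;
- (b) some finite unifiable skeleton has width greater than $k$ and at most $2k+m+1$.

Each condition is a violation. Conversely, suppose there is a violation and (a) fails. Take a smallest unifiable skeleton of width greater than $k$. Either it is the root alone, of width at most $m$, or it extends a skeleton of width at most $k$ at cost at most $k$. In both cases (b) holds.

Tree-width at most $k$ is characterised by a computable finite set of excluded minors (Lagergren 1998). Having a given minor is an MSO property. So Corollary 4.1 decides both (a) and (b).

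Now let $(P,t)$ be $k$-bounded, and let $S$ be infinite and unifiable. Since $\sim$ is the union of the relations $\sim^n$, each finite subgraph of $G(S)$ embeds in some $G(S_n)$. By R. Thomas's compactness theorem, a graph has tree-width at most $k$ if all its finite subgraphs do (see Thomassen 1989). Thus $S$ has width at most $k$.

The promised algorithm searches for a $k$ such that $(P,t)$ is $k$-bounded, and then applies Theorem 5.1. ∎

### A.6 Proof of Theorem 6.1

We use two theorems of Robertson and Seymour (1986; 2004). A minor-closed class of unbounded tree-width contains all finite planar graphs. Every minor-closed class is defined by finitely many excluded minors.

*Decidability.* If $\mathcal C$ has tree-width at most $k$, then by compactness so does every derivation in $\mathcal C$. Being in $\mathcal C$ means having none of the excluded minors, which is an MSO property. Add this property to the sentence used in A.3, part 1.

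*Upper bound.* Both problems ask for a skeleton $S$ satisfying a condition that is arithmetical in $S$, since $\mathcal C$ is decidable. So both are in $\Sigma^1_1$.

*Lower bound.* It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine, started with zero counters, has a run that visits its initial state infinitely often (Alur and Henzinger 1994).

Apply the simulation of Minsky (1967) with counters $A$ and $B$. It stores the values $a,b$ as $2^a3^b$ in $B$, and has $A=0$ between simulated instructions. Insert a *marked* zero test of $A$ at each simulated visit to the initial state. The question becomes whether some run performs infinitely many marked tests.

Translate an instruction from state `q` to state `r` as follows.

```
increment A:   q(s(T), A, B)       ← r(T, s(A), B)
decrement A:   q(s(T), s(A), B)    ← r(T, A, B)
test A = 0:    q(s(T), z(Y), B)    ← r(T, z(Y), B)
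marked test:   q(s(T), z(s(Y)), B) ← r(T, z(Y), B)
```

The three unmarked instructions for $B$ are symmetric. The goal is `q₀(T,z(Y),z(0))`, where `q₀` is the initial state. The program is universal. It is observationally productive because each matching step shortens the first argument.

Every goal has the form $q(T,s^a(z(Y)),s^b(z(0)))$ with $T,Y$ distinct variables. So infinite derivations correspond to infinite runs, and all are fair. The answer is $q_0(s^\omega,z(u),z(0))$. Here $u=s^\omega$ if there are infinitely many marked tests, and otherwise $u$ is finite and not ground.

This is a reduction to ground productivity. Deleting the first argument everywhere gives a reduction to productivity. It remains to prove that all finite subgraphs of these derivation graphs are planar.

No cell is shared between argument positions, and no step merges two existing cells. The cells in the second argument of the current goal form a stack, with the outermost cell on top. Inspection of the clauses shows that each step does three things to this stack:

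1. it pops at most two cells;
2. it may touch the cell then on top;
3. it pushes at most two new cells.

The step is adjacent to no other cell of this argument.

Draw step $v_n$ at $(n,0)$, with the skeleton edges along the axis. Draw a cell pushed at step $i$ and popped at step $j$ as a horizontal segment over $[i+\frac13,\,j-\frac13]$, or as a ray if it is never popped. Give it a positive height smaller than the heights of all cells deeper in the stack. Join its ends to $v_i$ and $v_j$ by straight lines. Draw a touch as a vertical line from $v_n$ to the lowest segment above it.

All joining lines at $v_n$ lie in the strip $|x-n|\le\frac13$ and have different directions. Only cells that survive step $n$ cross this strip, and they are higher than the cells popped or pushed there. So nothing crosses.

Draw the third argument in the same way below the axis. In any finite part of the drawing, contract each segment to a vertex. The remaining cells belong to atoms or to the first argument. Each is adjacent only to two consecutive steps, so it can be drawn beside the edge between them. This proves planarity. ∎

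### A.7 Proof of Theorem 6.2

Take an instance $(u_i,w_i)_i$ of Post's correspondence problem, with non-empty words over two letters encoded as `00` and `01`. For a binary word $u$, let $\pi_u[X]$ be the term with $X$ at position $u$:
$$\pi_\epsilon[X]=X,\qquad \pi_{0u}[X]=f(\pi_u[X],\_),\qquad \pi_{1u}[X]=f(\_,\pi_u[X]).$$
Each underscore is a fresh variable. Take the goal $\mathit{top}(A)$ and the following clauses, for all $i$:
$$\begin{aligned}
\mathit{top}(A)&\leftarrow p(R,R,R,A)\\
p(\pi_{u_i}[X],\pi_{w_i}[Y],R,A)&\leftarrow q(X,Y,R,A)\\
q(\pi_{u_i}[X],\pi_{w_i}[Y],R,A)&\leftarrow q(X,Y,R,A)\\
q(f(\_,f(R,A)),f(\_,Z),R,A)&\leftarrow \mathit{eq}(Z,f(Z,Z))\\
\mathit{eq}(X,X)&\leftarrow \mathit{eq}(X,X).
\end{aligned}$$

Every complete skeleton is an infinite path. It is clash-free because $f$ is the only function symbol. If the fourth clause is never used, $A$ stays unbound and the answer is finite.

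Otherwise the skeleton chooses indices $i_1,\dots,i_n$ with $n\ge1$. Put $u=u_{i_1}\cdots u_{i_n}$ and $w=w_{i_1}\cdots w_{i_n}$. The equations say exactly that $R$ has $f(R,A)$ at position $u1$ and $Z$ at position $w1$, where $Z=f(Z,Z)$.

Suppose $u\ne w$. By the choice of encoding, neither $u1$ nor $w1$ is a prefix of the other. The equations then have a solution in regular trees that leaves $A$ a variable. Equality of values under this solution is a closed equivalence, so the cell of $A$ has no symbol. The answer is finite.

Suppose $u=w$. Then $f(R,A)\sim Z\sim f(Z,Z)$, so $R\sim A\sim Z$. Both arcs of this cell lead back to it, and the answer is infinite. Every cell other than those of atoms is reachable from the cell of $R$, so there is only one such cell.

The graph therefore consists of the path of steps, one cell adjacent to all steps, and one atom cell adjacent to each pair of consecutive steps. It has tree-width 2.

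Hence an infinite fair derivation of width at most 2 with an infinite answer exists iff the instance has a solution. ∎
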